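# The Price of a Cold Start in One-Shot Session Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a one-shot session, a new user of one of $M$ known types is repeatedly shown a slate of $k$ items, and she leaves the first time she chooses none of them. We ask how much of the session is lost because her type is unknown. Let $W$ be the expected session length achieved by a system that is told the type. We prove that the worst-case loss of the optimal policy is
$$\Theta\Big((1-k/M)_+\,W+\min\{W,\sqrt{MW}\}\Big)$$
for all $M\ge2$, $k\ge 1$ and $W>0$, with absolute constants. Thus the fraction of a long session that can be guaranteed tends to exactly $\min\{1,k/M\}$. With one slot per type, the loss has the order of ordinary bandit regret, although a single poor slate may end the session. The bound does not depend on the number of items or on the range of their scores. It is attained by an efficient policy that uses only each type's ranked top-$k$ list and one tuning parameter.

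## 1 Introduction

A recommendation system that meets a new user must learn about her while it serves her. David, Di Castro and Karnin (2016) model this as a *one-shot session*. The user belongs to one of $M$ types, each round presents $k$ items, and the session ends at the first round without a click. They study how to approximate the optimal policy.

We study how good that policy is. The benchmark is a *clairvoyant* system, which is told the type in advance. We call the difference between the two values the *price of the cold start*. It is the part of the session that no amount of computation can recover.

If different types like disjoint sets of items, then a type that is absent from the first slate leaves at once. So $M$ slots are needed for the price to be small. It is much less clear that they suffice. When $k=M$, keeping one item for every type can fill the whole slate and yield only a $1/M$ fraction of the clairvoyant value. The system must give up this protection, including for types that it cannot yet rule out. Moreover, the loss of a single round is unbounded, and the quality of a slate is never observed directly, since every round but the last ends in a click.

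We show that $M$ slots do suffice, and we determine the price up to an absolute constant (Theorem 6). The policy divides the slate among the types and credits each click to the type that supplied the clicked item. Section 5.1 gives a simple version, which wastes $M-1$ slots but has small constants. Section 5.2 removes the waste. The main component of that proof is a random mixture of the types' slates under which the true type gains credit at a rate proportional to the current loss. The result depends on the choice model: Appendix F shows that it fails, for every $k$, if the click probability is only assumed to be monotone and submodular.

## 2 Related Work

The closest work is that of David, Di Castro and Karnin (2016), whose model and assumptions we use. Their Greedy Value Iteration runs over a grid of beliefs whose size is exponential in $M$. Its guarantee requires every click probability to be at most $1/2$, which forces $W\le1$, and it is relative to the optimum under a smaller discount factor. Our bounds are strongest for long sessions, which that guarantee excludes. For $k\ge M$ they give a $1-O(\sqrt{M/W})$ approximation of the true optimum in polynomial time.

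Sessions with one item per round were studied by Ben-Porat et al. (2022) and by Keinan and Ben-Porat (2025). Both compare with the optimal policy that does not know the type, and the latter use the clairvoyant value for pruning in a branch-and-bound search. Bastani et al. (2022) show, in another single-item model, that user disengagement makes linear regret unavoidable. We identify the slate size at which the linear loss disappears in one-shot sessions.

In latent bandits (Maillard and Mannor 2014), regret $O(\sqrt{MT\log T})$ against a clairvoyant is achievable over a fixed horizon $T$ (Hong et al. 2020). The algorithms of Hong et al. play the best action of one type at a time, so here they may lose all other types in the first round. Bandits with logit or winner feedback (Agrawal et al. 2019; Saha and Gopalan 2019; Cesa-Bianchi and Papini 2026) also assume a fixed horizon, and their bounds grow with the number of items.

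Several of our tools are borrowed. Crediting a click to the list that supplied the item is the idea of team-draft multileaving (Schuth et al. 2014). Our weight update is the diagonal case of the upper barrier of Batson, Spielman and Srivastava (2012), whose connection to regret minimization is due to Allen-Zhu, Liao and Orecchia (2015). Section 5.1 uses the eating procedure of Bogomolnaia and Moulin (2001). The sampler of Section 5.2 is in the spirit of swap rounding (Chekuri, Vondrák and Zenklusen 2010), but we need lower bounds on pair probabilities as well as upper bounds. The square-root lower bound follows the method of Auer et al. (2002).

## 3 Problem Formulation

### 3.1 Notations

Let $L$ be a finite set of at least $k$ items. A type $m\in[M]$ is drawn from a known prior $c$ and is hidden from the system. In each round $t=0,1,\dots$ the system presents a *slate* $w_t\subseteq L$ of at most $k$ items. The user clicks $\ell\in w_t$ with a known probability $p(\ell\mid m,w_t)$. With the remaining probability she leaves, and the session ends. Items may be shown repeatedly.

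A click in round $t$ is worth $\gamma^t$, where $0<\gamma\le1$. Policies may be randomized and may depend on the history. We write $V_m$ for the expected reward of a given policy on type $m$, and $V^*$ for the supremum of $\sum_m c(m)V_m$ over policies. For $\gamma=1$ these are expected session lengths.

### 3.2 Formulating the Price of a Cold Start

Let $W_m$ be the optimal expected reward when the type is known to be $m$. The *clairvoyant value* is $W=\sum_m c(m)W_m$, and the *price of the cold start* is $W-V^*$.

## 4 User Modeling Assumptions

We adopt the two assumptions of David, Di Castro and Karnin, with no numerical restriction in the first.

**Assumption 1.** For every type and every slate, the probability of leaving is positive.

**Assumption 2.** For every type $m$, every slate $w$ with $|w|<k$, and all $\ell\in w$ and $\ell'\notin w$,
$$p(\ell\mid m,w\cup\ell')=p(\ell\mid m,w)\big(1-p(\ell'\mid m,w\cup\ell')\big).$$

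Together they give the familiar logit form. The short proof is in Appendix A.

**Observation 1.** *There are scores $v_m(\ell)\ge0$ such that, with $v_m(w)=\sum_{\ell\in w}v_m(\ell)$,*
$$p(\ell\mid m,w)=\frac{v_m(\ell)}{1+v_m(w)}\qquad(\ell\in w).$$

The *list* of type $m$ consists of its $k$ items of highest score, in decreasing order, with ties broken arbitrarily. The first of them is the *favorite* of $m$. Let $S_m$ be the set of listed items and let $U_m=v_m(S_m)$. A clairvoyant always presents $S_m$, so
$$W_m=\frac{U_m}{1+(1-\gamma)U_m}.$$

## 5 Approximation of the Clairvoyant Value

Both of our policies divide the slate according to the following shares.

**Definition 2.** Fix $\epsilon\in(0,1)$ and a nonempty set of types $T\subseteq[M]$. Each $j\in T$ has a *credit* $G_j$, initially zero. After $N$ clicks, put
$$d_j=\frac M\epsilon+\frac{N+1}{1-\epsilon}-G_j,\qquad 
s_j=\epsilon\,\frac{d_j^{-1}}{\sum_{i\in T} d_i^{-1}}+(1-\epsilon)\,\frac{d_j^{-2}}{\sum_{i\in T} d_i^{-2}} .$$
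We call $s_j$ the *share* of $j$. The next click is assigned to exactly one type $j$, and $G_j$ then increases by $1/s_j$.

Lemma 8 shows that the shares are always positive.

### 5.1 Addressing the Unknown Type by Sharing the Slate

Suppose that $k\ge M$. Let $\kappa=k-M+1$ and $T=[M]$. In each round, regard every item as one unit of divisible mass. During the time interval $[0,\kappa]$, each type $j$ eats its best unfinished item at speed $s_j$. The *eating policy* presents all items of which a positive amount was eaten. It assigns a click to a random type, in proportion to the amounts that the types ate of the clicked item.

Let $W_m^{(\kappa)}$ and $W^{(\kappa)}$ be the clairvoyant values for slates of size $\kappa$. The following theorem is proved in Appendix C.

**Theorem 3.** *The eating policy presents at most $k$ items per round, and for every type $m$,*
$$V_m\ge(1-\epsilon)\Big(W_m^{(\kappa)}-\frac{M-1}{\epsilon}\Big).$$
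*Consequently,*
$$\sqrt{V^*}\ \ge\ \sqrt{W^{(\kappa)}}-\sqrt{M-1}.$$

For example, take $M=4$, $k=30$, $\gamma=1$ and $W=300$. Then $W^{(\kappa)}\ge(\kappa/k)W=270$, and a suitable $\epsilon$ guarantees $216$ clicks in expectation on every instance. The best fixed slate may achieve only $W/M=75$.

### 5.2 Addressing Both the Unknown Type and the Narrowness of the Slate

When $k=M$, Theorem 3 competes only with slates of one item. To use all $k$ slots we let the slate be random. We keep it inside a family of slates that are safe to present.

A *frame* consists of a set of types $T$, a family $\mathcal F$ of $k$-item slates, a *target* $R_j\in\mathcal F$ for each $j\in T$, and a bijection $\varphi_{w,j}:w\to R_j$ for each $w\in\mathcal F$ and $j\in T$. The bijection must fix every item of $w\cap R_j$. In addition, replacing any one item $a\in w$ by $\varphi_{w,j}(a)$ must give a member of $\mathcal F$.

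For a nonempty set $A$ of at most $k$ favorites we use two frames.

- **All$(A)$.** Here $T=[M]$, and $\mathcal F$ consists of the $k$-item slates that contain $A$. The target $R_j$ consists of $A$ and the first $k-|A|$ items of $j$'s list outside $A$. Any bijections fixing $w\cap R_j$ will do.
- **One$(A)$.** Here $T$ consists of the types whose favorite is in $A$, the family $\mathcal F$ consists of the $k$-item slates that meet $A$, and $R_j=S_j$. A replacement can leave $\mathcal F$ only if $w\cap A=\{a\}$ and $a\notin S_j$. In that case the favorite of $j$ is not in $w$, and we let $\varphi_{w,j}$ map $a$ to it.

**Definition 4.** Given a frame and shares $s$, the *swap sampler* draws $J\sim s$ and starts from $w=R_J$, with all items tagged $J$. It then repeats the following step $H=\lceil k\ln k\rceil$ times. Draw a uniform item $a\in w$ and an independent type $j\sim s$, replace $a$ by $\varphi_{w,j}(a)$, and tag that item $j$. The tag is overwritten even when the item is unchanged.

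To *play* a frame, we start Definition 2 afresh. In each round we present a new output of the sampler, and we assign a click to the tag of the clicked item.

Let $F$ be the set of all favorites. Suppose that $|F|\le k$, and let $\epsilon\le1/2$. If $k=1$, we always present the common favorite. Otherwise the *swap policy* has two phases.

1. Partition $F$ into as few groups as possible of size at most $\max\{1,\lfloor\epsilon k\rfloor\}$. Play All$(F)$ until some group has received $n=\lceil48\ln(8/\epsilon^2)\rceil$ clicks.
2. If $\epsilon k\ge1$, let $A$ be that group and play All$(A)$. If $\epsilon k<1$, let $A$ be the set of favorites that received at least $n/2$ clicks and play One$(A)$.

Once the targets are built, a round takes $O(M+k^2\log k)$ operations. The following theorem is proved in Appendix D.

**Theorem 5.** *There is an absolute constant $C\geq 1$ with the following property. Suppose that the types have at most $k$ distinct favorites, as is always the case when $k\ge M$. Then for every $\gamma\in(0,1]$, every $\epsilon\in(0,1/2]$ and every type $m$, the swap policy satisfies*
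$$W_m-V_m\le C\Big(\epsilon W_m+\frac M\epsilon\Big).$$

The policy never reads the scores. Hence the guarantee also holds for any logit user whose top-$k$ ranking agrees with one of the $M$ lists, relative to her own clairvoyant value.

### 5.3 The Worst-Case Price

Theorem 5 is tight up to the constant, and it also settles the case $k<M$. The proof is in Appendix E.

**Theorem 6.** *Let $M\ge2$, $k\ge1$ and $r=\min\{k,M\}$.*

1. *Every instance satisfies $V^*\ge\frac rM\big(W-2C\sqrt{rW}\big)$.*
2. *Let $W>0$ satisfy $(1-\gamma)W\le1/2$, which is automatic for $\gamma=1$. Among the instances with clairvoyant value $W$, one has $V^*\le\frac rMW$, and one has $V^*\le W-\frac1{64}\min\{W,\sqrt{MW}\}$.*

*Hence, for every such $W$, the worst-case price of the cold start is*
$$\Theta\Big((1-r/M)\,W+\min\{W,\sqrt{MW}\}\Big).$$

## 6 Discussion and Conclusions

We determined the worst-case price of not knowing the user's type in a one-shot session. With $M-1$ slots the price can be linear in $W$. With $M$ slots it is of order $\sqrt{MW}$ for $W\ge M$, and further slots do not improve this order. Reaching it requires neither belief updates nor value iteration.

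Our proof gives $C=17000$, so Theorem 5 establishes a rate, while Theorem 3 is the numerically useful bound. It remains open to find the best constant, and to find the order of the price under heavy discounting, when $(1-\gamma)W$ is close to $1$.

## Appendix A. Missing Proofs

### A.1 Proof of Observation 1

Fix $m$, and let $q(w)>0$ be the probability of leaving at $w$. Summing Assumption 2 over $\ell\in w$ gives
$$q(w\cup\ell')=q(w)\big(1-p(\ell'\mid m,w\cup\ell')\big).$$
So the ratio $p(\ell\mid m,w)/q(w)$ is unchanged when an item is added. It therefore equals its value at $w=\{\ell\}$, which we call $v_m(\ell)$. Normalization gives $q(w)=1/(1+v_m(w))$. $\square$

## Appendix B. Additional Lemmas

Throughout the proofs we fix the true type $m$. In Appendices B–D we write $v,U,V$ for $v_m,U_m,V_m$, and we put
$$D(w)=1+v(w),\qquad \delta(w)=\frac{U-v(w)}{D(w)}\ge0,\qquad \Lambda=1+(1-\gamma)U .$$

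We represent discounting by independently *cutting* the session after each click with probability $1-\gamma$. Then $V$ is the expected number of clicks. Sums over $t$ range over the rounds actually played. Their number has a geometric tail, so all expectations below are finite.

The first lemma expresses the price as a sum of per-round losses.

**Lemma 7.** *For every policy,*
$$\mathbb E\sum_t\frac1{D(w_t)}=1-(1-\gamma)V,\qquad \mathbb E\sum_t\delta(w_t)=\Lambda(W_m-V)\le U.$$

**Proof.** The first expectation is the probability that the user leaves. Otherwise the session is cut, which has probability $(1-\gamma)V$. Since $\mathbb E\sum_t v(w_t)/D(w_t)=V$, the second expectation equals $U(1-(1-\gamma)V)-V=U-\Lambda V$. Finally, $U=\Lambda W_m$. $\square$

The second lemma shows that no credit runs far ahead of the number of clicks.

**Lemma 8.** *However the clicks are assigned in Definition 2, the shares remain positive, and after $N$ clicks every $j\in T$ satisfies*
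$$G_j\le\frac N{1-\epsilon}+\frac{M-1}\epsilon.$$

**Proof.** Let $h=1/(1-\epsilon)$ and $e_j=d_j-h$. We show by induction that all $e_j$ are positive and that $\sum_j1/e_j\le\epsilon$. This gives $e_j\ge1/\epsilon$, which is the claimed bound. Initially $e_j=M/\epsilon$.

Let $Z=\sum_i d_i^{-2}$. Since $1/e_i-1/d_i\ge h/d_i^2$, we have $\sum_i1/d_i\le\epsilon-hZ$. In particular,
$$s_j\ge\frac1{d_j}+\frac1{hZd_j^2}.$$
Suppose that the next click is assigned to $j$. The new values are $e_i'=d_i$ for $i\ne j$, and $e_j'=d_j-1/s_j>0$. Moreover,
$$\frac1{e_j'}-\frac1{d_j}=\frac1{d_j(s_jd_j-1)}\le hZ.$$
Hence $\sum_i1/e_i'\le\epsilon$. $\square$

## Appendix C. Proof of Theorem 3

By time $x$ a total mass of $x$ has been eaten, so at most $\lfloor x\rfloor$ items are finished. Just before time $\kappa$, at most $\kappa-1$ items are finished and at most $M$ are being eaten. No type abandons an unfinished item. So the slate has at most $\kappa-1+M=k$ items.

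Let $y_{j\ell}$ be the amount of item $\ell$ eaten by type $j$, and let $U^{(\kappa)}$ be the sum of the $\kappa$ largest scores of type $m$. At time $x<\kappa$, type $m$ eats an item of rank at most $\lfloor x\rfloor+1$ in its list. Therefore
$$\sum_\ell y_{m\ell}\,v(\ell)\ge s_mU^{(\kappa)}.$$
A click on $\ell$ is assigned to $m$ with probability $y_{m\ell}/\sum_jy_{j\ell}\ge y_{m\ell}$. So the conditional expected increase of $G_m$ in round $t$ is at least $U^{(\kappa)}/D(w_t)$. By Lemmas 7 and 8,
$$U^{(\kappa)}\big(1-(1-\gamma)V\big)\le\frac V{1-\epsilon}+\frac{M-1}\epsilon .$$
Call the right-hand side $K$. Since $V\le K$, we get $U^{(\kappa)}\le(1+(1-\gamma)U^{(\kappa)})K$, that is, $W_m^{(\kappa)}\le K$. This is the first claim.

Averaging over the prior gives $W^{(\kappa)}\le V^*/(1-\epsilon)+(M-1)/\epsilon$ for every $\epsilon\in(0,1)$. The infimum of the right-hand side is $(\sqrt{V^*}+\sqrt{M-1})^2$. $\square$

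## Appendix D. Proof of Theorem 5

Let $v^*=\max_\ell v(\ell)$. The cases $k=1$ and $v^*=0$ are trivial, so assume that $k\ge2$ and $v^*>0$. Lemma 9 bounds the first two moments of the sampler. Lemma 10 shows that in a safe frame the credit of the true type grows with the loss. Lemma 11 shows that Phase 1 is likely to produce a safe frame.

Fix a frame and positive shares $s$, and let $w$ be the output of the sampler. Put
$$\lambda=1-\frac2k,\qquad\theta=\lambda^H\le\frac1k,\qquad y_\ell=\sum_{j:\,\ell\in R_j}s_j,\qquad \xi_\ell=\mathbf 1[\ell\in w].$$
For $b\in R_j$, let $E_{b,j}$ be the event that $w$ contains $b$ with tag $j$.

**Lemma 9 (Moments).** *Fix $j\in T$.*

*(a) $\Pr(E_{b,j})=s_j$ for all $b\in R_j$, and $\Pr(\ell\in w)=y_\ell$ for all $\ell$.*

*(b) For $b\in R_j$ and $\ell\ne b$,*
$$\Pr(\ell\in w\mid E_{b,j})\le(1-\theta)y_\ell+\theta\,\mathbf 1[\ell\in R_j].$$

*(c) For $\ell\notin R_j$ there are numbers $f(\ell,b)\ge0$, indexed by $b\in R_j$, that sum to $y_\ell$, vanish when $y_b=1$, and satisfy*
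$$\Pr(\ell\in w\mid E_{b,j})\ge\tfrac14\big(y_\ell-f(\ell,b)\big).$$

*(d) Let $0\le z_\ell\le v^*$. If $Y=\sum_\ell z_\ell\xi_\ell$ or $Y=\sum_{\ell\in R_j}z_\ell(1-\xi_\ell)$, then $\operatorname{Var}Y\le2v^*\,\mathbb EY$.*

**Proof.** Consider one step of the sampler from a current slate $w$. Let $\zeta$ indicate that $b$ is present with tag $j$, and let $a_b=\varphi_{w,j}^{-1}(b)$. After the step, $b$ is present with tag $j$ exactly when one of two disjoint events occurs:

- (I) the step draws the pair $(a_b,j)$;
- (II) $\zeta=1$ and the step draws an item other than $b$.

Their conditional probabilities are $s_j/k$ and $(1-1/k)\zeta$. Initially $\mathbb E\zeta=s_j$, so this equality holds after every step. An item tagged $j$ always lies in $R_j$. Summing over tags therefore proves (a), after every step.

Now fix $\ell\ne b$. The conditional probability that (I) occurs and $\ell$ is present afterwards is
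$$\frac{s_j}k\big(\xi_\ell-\mathbf 1[a_b=\ell]\big).$$
The corresponding probability for (II) equals $\zeta(\lambda+y_\ell/k)$ if $\ell\in w$, and lies in $[0,\zeta y_\ell/k]$ if $\ell\notin w$. Let $x_i=\mathbb E[\zeta\xi_\ell]/s_j$ and $f_i=\Pr(a_b=\ell)$, both evaluated after $i$ steps. Then $x_0=\mathbf 1[\ell\in R_j]$ and
$$\lambda x_i+\frac{y_\ell-f_i}k\ \le\ x_{i+1}\ \le\ \lambda x_i+\frac{2y_\ell}k .$$

Iterating the upper bound gives (b). Iterating the lower bound gives
$$x_H\ge\tfrac{1-\theta}2\big(y_\ell-f(\ell,b)\big),$$
where $f(\ell,b)$ is the average of $f_0,\dots,f_{H-1}$ with weights proportional to $\lambda^{H-1-i}$ (and $0^0=1$). Since $\varphi_{w,j}$ is a bijection, for $\ell\notin R_j$ the sum of $f_i$ over $b\in R_j$ is $y_\ell$. If $y_b=1$, then $a_b=b$ almost surely, so $f_i=0$. As $\theta\le1/2$, this proves (c).

For (d), multiply (b) by $s_j$ and sum over all $j$ with $b\in R_j$. This gives $\operatorname{Cov}(\xi_\ell,\xi_b)\le\theta\operatorname{Cov}_0(\xi_\ell,\xi_b)$ for $\ell\ne b$, where the subscript $0$ refers to the initial slate $R_J$. That slate has the same marginals as $w$, and $0\le Y\le kv^*$. Hence
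$$\operatorname{Var}Y\le\sum_\ell z_\ell^2y_\ell(1-y_\ell)+\theta\operatorname{Var}_0Y\le v^*\,\mathbb EY+\theta kv^*\,\mathbb EY\le 2v^*\,\mathbb EY,$$
where the sum is over the items that appear in $Y$. $\square$

Suppose that $m\in T$, and write $R=R_m$ and $u=v(R)$. Call $b\in R$ *removable* if some slate of $\mathcal F$ omits it. The frame is *safe* if $m\in T$ and the following conditions hold.

- (S1) Every removable item scores at least as much as every item outside $R$.
- (S2) $v(w)\ge v^*/5$ for every $w\in\mathcal F$.
- (S3) $u-v(b)\ge v^*/5$ for every removable $b$.

Let $\tilde\delta(w)=(u-v(w))/D(w)$, and let $C_1=8184$.

**Lemma 10 (Credit tracks loss).** *In a round played in a safe frame, conditionally on the past,*
$$\mathbb E[\text{increase of }G_m]-\Pr(\text{click})\ \ge\ \mathbb E\,\tilde\delta(w)/C_1 .$$

**Proof.** Define a second law for $w$ by
$${\Pr}'=\sum_{b\in R}\frac{v(b)}u\,\Pr(\,\cdot\mid E_{b,m}),$$
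and write $\mathbb E'$ for its expectation. By Lemma 9(a), the expected increase of $G_m$ is $u\,\mathbb E'[1/D]$. The click probability is $1-\mathbb E[1/D]$. Since $1/D=(1+\tilde\delta)/(1+u)$, their difference is exactly
$$\frac{u\,\mathbb E'\tilde\delta+\mathbb E\tilde\delta}{1+u}. \tag{1}$$

Let $\Delta=u-v(w)$. Let $\tau$ be the largest score outside $R$, or $0$ if $R=L$. Since $|w|=|R|$,
$$\Delta=\sum_{\ell\in R\setminus w}\big(v(\ell)-\tau\big)+\sum_{\ell\in w\setminus R}\big(\tau-v(\ell)\big). \tag{2}$$
By (S1), every term lies in $[0,v^*]$. In particular $\tilde\delta\ge0$. By (1), it suffices to prove that $\mathbb E'\tilde\delta\ge\mathbb E\tilde\delta/C_1$. Put $\bar\Delta=\mathbb E\Delta$ and $\bar D=\mathbb ED$, so that $\bar\Delta+\bar D=1+u$.

*First part: a lower bound on $\mathbb E'\tilde\delta$.* An item $b\in R$ with $y_b<1$ is removable, so (S3) gives $v(b)/u\le5/6$. For $\ell\in R$, Lemma 9(b) therefore gives
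$${\Pr}'(\ell\notin w)\ge\Big(1-\frac{v(\ell)}u\Big)(1-\theta)(1-y_\ell)\ge\frac{1-y_\ell}{12}.$$
For $\ell\notin R$, Lemma 9(c) gives
$${\Pr}'(\ell\in w)\ge\frac14\Big(y_\ell-\sum_{b\in R}\frac{v(b)}uf(\ell,b)\Big)\ge\frac{y_\ell}{24}.$$
By (2), $\mathbb E'\Delta\ge\bar\Delta/24$.

Next, Lemma 9(b) gives $\mathbb E[D\mid E_{b,m}]\le v(b)+\bar D+\theta u$. Here $\theta u\le v^*$, and $v^*\le5\bar D$ by (S2). Thus $\mathbb E'D\le11\bar D$. By Jensen's inequality,
$$\mathbb E'\tilde\delta\ge\frac{1+u}{\mathbb E'D}-1=\frac{\mathbb E'\Delta}{\mathbb E'D}\ge\frac{\bar\Delta}{264\,\bar D}. \tag{3}$$

*Second part: an upper bound on $\mathbb E\tilde\delta$.* Lemma 9(d) gives $\operatorname{Var}D\le2v^*\bar D$. Applying it to each sum in (2), and using $\operatorname{Var}(X+Y)\le2\operatorname{Var}X+2\operatorname{Var}Y$, also gives $\operatorname{Var}D=\operatorname{Var}\Delta\le4v^*\bar\Delta$. Hence
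$$(1+u)\operatorname{Var}D=(\bar\Delta+\bar D)\operatorname{Var}D\le6v^*\bar\Delta\bar D.$$
Take expectations in the identity
$$\frac1D=\frac1{\bar D}-\frac{D-\bar D}{\bar D^2}+\frac{(D-\bar D)^2}{\bar D^2D},$$
and use $D\ge v^*/5$. We obtain
$$\mathbb E\tilde\delta=(1+u)\,\mathbb E\frac1D-1\le\frac{\bar\Delta}{\bar D}+\frac{5(1+u)\operatorname{Var}D}{v^*\bar D^2}\le31\,\frac{\bar\Delta}{\bar D}. \tag{4}$$
Since $264\cdot31=C_1$, the lemma follows from (3) and (4). $\square$

**Lemma 11 (Safety).** *The frame of Phase 1 is safe. The probability that Phase 2 is reached with an unsafe frame is at most $\epsilon$.*

**Proof.** The frame All$(A)$ is safe whenever $v(A)\ge v^*/5$. Indeed, its removable items lie in $R\setminus A$, which consists of the best items outside $A$. This gives (S1), and the presence of $A$ gives (S2) and (S3). Since $v(F)\ge v^*$, the frame of Phase 1 is safe.

The frame One$(A)$ is safe whenever $A$ contains the favorite of $m$ and every item of $A$ scores at least $v^*/5$. Here $R=S_m$, so (S1) and (S2) are immediate. If a slate of $\mathcal F$ omits $b$, it contains some $a\in A$ with $a\ne b$. Since $k\ge2$, the set $S_m\setminus\{b\}$ contains an item at least as good as $a$. This gives (S3).

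There are $g\le3/\epsilon$ groups. Indeed, $g\le k<1/\epsilon$ if $\epsilon k<1$, and $g\le\lceil2/\epsilon\rceil$ otherwise. Let $\rho\ge v^*$ be the largest total score of a group, and fix a *best* group that attains it. When the groups are singletons, take it to be the favorite of $m$.

All groups are presented throughout Phase 1. So, given the past and given that a click falls in $F$, its group is drawn in proportion to the groups' scores. We may draw this sequence of groups in advance, as the order of arrivals of independent Poisson processes with rates $v(\text{group})/\rho\le1$. Consider the following requirements.

- Every process has fewer than $n$ arrivals by time $3n/4$.
- The best process has at least $n/2$ arrivals by time $3n/4$, and at least $n$ by time $5n/4$.
- Every process of rate below $1/5$ has fewer than $n/2$ arrivals by time $5n/4$.

A Poisson variable of mean $\mu$ deviates by at least $x$ in a given direction with probability at most $\exp(-x^2/(2(\mu+x)))$. Each violation above requires such a deviation with $x=n/4$ and $\mu\le5n/4$. So the probability of any violation is at most $(2g+2)e^{-n/48}\le\epsilon$.

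If there is no violation, the first process to reach $n$ arrivals does so between times $3n/4$ and $5n/4$. At that moment the best group has at least $n/2$ arrivals, and every group with at least $n/2$ arrivals scores at least $\rho/5$. In both cases of Phase 2 the resulting frame is safe. $\square$

**Proof of Theorem 5.** Consider a phase played in a safe frame, and let $N'$ be its number of clicks. Sum Lemma 10 over its rounds and apply Lemma 8. Conditionally on the history before the phase,
$$\mathbb E\sum_{t\in\text{phase}}\tilde\delta(w_t)\le C_1\,\mathbb E[G_m-N']\le C_1\Big(2\epsilon\,\mathbb EN'+\frac M\epsilon\Big).$$
Over both phases, these terms contribute at most $2C_1(\epsilon V+M/\epsilon)$.

We have $\delta=\tilde\delta+(U-u)/D$. In One$(A)$, $u=U$. In All$(A)$, the target contains the $k-|A|$ best items of type $m$, so $U-u\le|A|U/k$. Three contributions to $\mathbb E\sum_t\delta(w_t)$ remain.

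- In Phase 1, $U-u\le Mv^*$. The expectation of $\sum v^*/D(w_t)$ over this phase is the expected number of its clicks on the favorite of $m$, which is at most $n$. The contribution is at most $Mn$.
- In a safe Phase 2, $U-u\le\epsilon U$. By Lemma 7, $\mathbb E\sum_t1/D(w_t)\le1$. The contribution is at most $\epsilon U$.
- An unsafe Phase 2 occurs with probability at most $\epsilon$. By Lemma 7, applied to the rest of the session, its conditional expected loss is at most $U$. The contribution is at most $\epsilon U$.

By Lemma 7,
$$\Lambda(W_m-V)\le2C_1\epsilon V+\frac{2C_1M}\epsilon+Mn+2\epsilon U.$$
Divide by $\Lambda\ge1$, and use $V\le W_m=U/\Lambda$ and $n\le100/\epsilon$. The theorem follows with $C=17000$. $\square$

## Appendix E. Proof of Theorem 6

**Part 1.** If $W<4r$, the claimed bound is nonpositive. Otherwise let $\epsilon=\sqrt{r/W}$. Choose $r$ of the types uniformly at random, and run the swap policy for those types. Each type is chosen with probability $r/M$. By Theorem 5,
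$$V^*\ge\frac rM\sum_mc(m)\Big(W_m-C\epsilon W_m-\frac{Cr}\epsilon\Big)=\frac rM\big(W-2C\sqrt{rW}\big).$$

**Part 2.** Let $U=W/(1-(1-\gamma)W)$. Take the uniform prior and $M$ disjoint blocks $S_1,\dots,S_M$ of $k$ items each. Type $m$ gives score $U/k$ to the items of $S_m$ and $(1-\alpha)U/k$ to all others. Then $W_m=W$ for every $m$.

For the first instance take $\alpha=1$. The first slate meets at most $r$ blocks, and all other types leave at once. So $V^*\le rW/M$.

For the second take $\alpha=\frac18\min\{1,\sqrt{M/W}\}$, and fix a policy. Let $f_m(w)=|w\cap S_m|/k$. Define $X_m=1-f_m(w)$ if the user leaves at slate $w$, and $X_m=0$ if the session is cut. Since $U-v_m(w)\ge\alpha U(1-f_m(w))$, Lemma 7 gives
$$W-V_m\ge\alpha W\,\mathbb E_mX_m. \tag{5}$$

Introduce a reference user $0$, who gives score $(1-\alpha)U/k$ to every item. Her value $V_0$ is at most $W$, so she leaves with probability $1-(1-\gamma)V_0\ge1/2$. Since $\sum_mf_m\le1$ and $M\ge2$,
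$$\frac1M\sum_m\mathbb E_0X_m\ge\frac14 .$$

Let $\beta=\alpha/(1-\alpha)\le2\alpha$. In a given round, let $x$ be the probability that user $0$ clicks in $S_m$. The Kullback–Leibler divergence of her response from that of type $m$ is
$$\ln(1+\beta x)-x\ln(1+\beta)\le x\big(\beta-\ln(1+\beta)\big)\le2\alpha^2x.$$
Let $P_0$ and $P_m$ be the laws of the whole session. The chain rule gives
$$\sum_m\mathrm{KL}(P_0\|P_m)\le2\alpha^2V_0\le2\alpha^2W.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_m$ is at most $\alpha\sqrt{W/M}\le1/8$. As $0\le X_m\le1$, the average of $\mathbb E_mX_m$ is at least $1/8$. By (5),
$$W-V^*\ge\frac{\alpha W}8=\frac1{64}\min\{W,\sqrt{MW}\}.$$

The final claim of the theorem follows from Parts 1 and 2 and from $V^*\ge0$. $\square$

## Appendix F. Example for a Monotone Submodular Model with a Linear Price

David, Di Castro and Karnin show that Assumption 2 makes the click probability monotone and submodular in the slate. These two properties cannot replace Assumption 2 in our results.

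**Proposition 12.** *Let $\gamma=1$. For all $M$, $k$ and $W>0$ there is an instance with clairvoyant value $W$ that satisfies Assumption 1, has monotone submodular click probabilities, and has $V^*\le W/M+3$.*

**Proof.** Use the blocks, the prior and the functions $f_m$ of Appendix E, and let $q=W/(1+W)$. On a nonempty slate $w$, type $m$ clicks with probability $q(1+f_m(w))/2$, and the clicked item is uniform in $w$. The click probability is monotone and submodular. Its maximum is $q$, so the clairvoyant value is $W$.

We may assume that the policy never presents an empty slate. Given a click, the law of the clicked item does not depend on the type. We can therefore generate the policy's slates $w_0,w_1,\dots$ in advance, independently of the type. Given these slates, type $m$ makes at least $t$ clicks with probability
$$q^t\prod_{i<t}\frac{1+f_m(w_i)}2.$$
For each $t$, at most one type has $\frac1t\sum_{i<t}f_m(w_i)>1/2$. For every other type the product is at most $(3/4)^t$, by the inequality of arithmetic and geometric means. Hence
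$$V^*\le\sum_{t\ge1}\Big(\frac{q^t}M+\Big(\frac34\Big)^t\Big)=\frac WM+3.\qquad\square$$
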